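\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}

\title{Quantum Neural Networks for Linear Fractional Integro-PDEs in High Dimension: A Query Advantage That Begins at Order $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum neural networks (QNNs) have been proposed as solvers for fractional integro-partial differential equations, but the evidence for their advantage is numerical. This work determines the query advantage for the linear equation $D_t^{\alpha}u=\mathcal I_t^{\beta}\Delta u$ on the torus, where $0<\alpha\le1$ and $0\le\beta<1$. The data are bounded, piecewise constant black boxes. Cost is the number of data queries needed for accuracy $\eps$, in the worst case over dimension, mesh and time, up to logarithmic factors. Let $\kappa=\max\{1,1/(2-\alpha-\beta)\}$. The average of the solution against a black-box window costs $\eps^{-\max\{2,\kappa\}}$ classically. It costs $\eps^{-2}$ with an explicit affine-encoded QNN that makes four coherent queries per shot, and $\eps^{-1}$ with an unrestricted quantum algorithm. For point values, with the error measured in mean square, the three costs are $\eps^{-2\kappa}$, $\eps^{-2\kappa}$ and $\eps^{-\kappa}$. We prove matching upper and lower bounds in all six cases. Thus the QNN has a polynomial advantage over every classical method for averages exactly when $\alpha+\beta>3/2$, and the degree of the speedup is unbounded as $\alpha+\beta\to2$. For point values the quantum speedup is only quadratic. The hard instances have dimension $\cO(\log^2(1/\eps))$. The exponents extend to linear multi-term equations with constant coefficients and to powers of the Laplacian.
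\end{abstract}

\section{Introduction}\label{sec-intro}

Differential equations are among the main proposed applications of quantum computing, and the benefit depends strongly on the equation. For the heat equation, a comparison of ten algorithms found a speedup that is at most quadratic~\cite{LMS}. For undamped networks of oscillators, there is an exponential separation in query complexity~\cite{Babbush}. Equations with memory lie between these cases: a fractional integral in the flux interpolates between diffusion and wave propagation~\cite{Fujita}, and it is a standard model of viscoelastic materials~\cite{Mainardi}.

In scientific machine learning, such equations are treated by physics-informed neural networks (PINNs)~\cite{Raissi} and their nonlocal variants~\cite{Pang,Yuan}. Gupta and Behera~\cite{GB} recently replaced the classical network by a quantum neural network (QNN) with an affine feature map. They applied the resulting QPINNs to integro-differential equations and to fractional integro-partial differential equations (FIPDEs), and reported smaller errors than a classical baseline. Their approximation theorem, however, uses a sum of $n$ cosines on $n$ qubits, which a classical computer evaluates equally well. This leaves open whether a QNN can outperform \emph{every} classical method on an FIPDE, and if so, for which equations and by how much.

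In this work, we answer these questions in the query model for linear equations with constant coefficients on the torus. The basic example is
\[
D_t^{\alpha}u+\mathcal I_t^{\beta}(-\Delta)^{\sigma}u=0,\qquad u(\cdot,0)=u_0 .
\]
The data are bounded, piecewise constant black boxes, and an algorithm must work in every dimension, on every mesh and at every time $t\le1$. We consider two outputs:
\begin{enumerate}
\item Point values: the solution $u(x,t)$, with the error measured in mean square over $x$.
\item Averages: the quantity $v(x,t)=\int g(z-x)u(z,t)\,dz$ at a given $x$, where the window $g$ is also a black box.
\end{enumerate}
Up to logarithmic factors, the optimal number of queries for accuracy $\eps$ is $\eps^{-p}$. The exponent $p$ is given in Table~\ref{tab} in terms of
\begin{equation}\label{eq-kappa}
\kappa=\max\Big\{1,\ \frac{\sigma}{2-\alpha-\beta}\Big\}.
\end{equation}

\begin{table}[ht]
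\centering
\caption{Optimal query exponents. A sampled circuit is evaluated as a QNN is, by averaging shots, and makes at most four queries per shot.}\label{tab}
\begin{tabular}{lccc}
\toprule
Output & Classical & Sampled circuit & Unrestricted quantum\\
\midrule
Point values & $2\kappa$ & $2\kappa$ & $\kappa$\\
Averages & $\max\{2,\kappa\}$ & $2$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

For example, take $\sigma=1$ and $\alpha=\beta=0.9$. An average then costs $\eps^{-5}$ classical queries, $\eps^{-2}$ shots of a QNN, or $\eps^{-1}$ queries with amplitude estimation. Our contributions are the following.
\begin{itemize}
\item We construct a QNN with affine encoding, bounded readout and four data queries that approximates $v$ uniformly in $(x,t)$. Its size is polynomial in the dimension and in the number of bits of precision (Theorem~\ref{thm-qnn}).
\item We give dimension-free Monte Carlo methods that attain both classical exponents. For averages, a nested estimator lowers the exponent of direct sampling from $2\kappa$ to $\max\{2,\kappa\}$.
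\item We prove matching lower bounds, valid for adaptive algorithms and free of complexity assumptions. They rest on an initial datum that is uniformly tiny and is focused by the equation into a much larger value.
\item We show that the table holds for a general class of solution operators, with $\kappa$ determined by an angle of analyticity (Theorem~\ref{thm-main}). For multi-term FIPDEs this angle depends only on the leading terms.
\end{itemize}

Section~\ref{sec-problem} sets out the model problems and the cost. Section~\ref{sec-bg} reviews related work and states the results that we cite. Section~\ref{sec-qnn} constructs the QNN, and Section~\ref{sec-method} develops the Monte Carlo methods. Section~\ref{sec-lower} proves the lower bounds and the main theorem, and Section~\ref{sec-concl} concludes.

\medskip\noindent
\textbf{Notation:} Let $\T^d=\R^d/\Z^d$, $e_k(x)=e^{2\pi i k\cdot x}$ and $\langle f,g\rangle=\int_{\T^d}fg$, without conjugation. We write $\|\cdot\|$ for the norm of $L^2(\T^d)$, $|\cdot|$ for the Euclidean norm, and $Z$ for a standard Gaussian vector in $\R^d$. On the line, $\widehat F(\omega)=\int F(y)e^{-i\omega y}dy$. Positive constants $c,C$ may change from line to line. They may depend on the equation and on exponents fixed in a statement, but not on the dimension, mesh, scale $a$ or accuracy. The symbol $\tO$ hides powers of $\log(1/\eps)$, and $\eps$ is always small.

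\section{Problem Statement}\label{sec-problem}

The fractional integral and the Caputo derivative are
\[
\mathcal I_t^{\beta}u(t)=\frac1{\Gamma(\beta)}\int_0^t(t-s)^{\beta-1}u(s)\,ds,\qquad D_t^{\alpha}u=\mathcal I_t^{1-\alpha}\partial_tu,
\]
where $\mathcal I_t^0$ is the identity. Throughout, $0<\alpha\le1$, $0\le\beta<1$, $\sigma>0$ and $\gamma=\alpha+\beta$. Solutions are defined one Fourier mode at a time.

\subsection{Model Problem I: Fractional Diffusion with Memory}
Consider
\begin{equation}\label{model1}
D_t^{\alpha}u+\mathcal I_t^{\beta}(-\Delta)^{\sigma}u=0\quad\text{on }\T^d\times(0,1],\qquad u(\cdot,0)=u_0 .
\end{equation}
With the Mittag-Leffler function $E_\gamma(w)=\sum_{j\ge0}w^j/\Gamma(\gamma j+1)$, the solution is
\[
u(\cdot,t)=m(-a\Delta)u_0,\qquad m(\lambda)=E_\gamma(-\lambda^\sigma),\qquad a=t^{\gamma/\sigma}.
\]

\subsection{Model Problem II: Linear Multi-Term FIPDE}
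Following the multi-term model of~\cite{GB}, we also consider
\begin{equation}\label{model2}
D_t^{\alpha}u+\sum_j c_jD_t^{\alpha_j}u+\sum_l c'_l\,\mathcal I_t^{\beta_l}u+\mathcal I_t^{\beta}(-a\Delta)^{\sigma}u=0,\qquad u(\cdot,0)=u_0 .
\end{equation}
The sums are finite, the coefficients are real, $0<\alpha_j<\alpha$ and $\beta_l\ge0$. Here the time $t>0$ is fixed and the diffusivity $a\in(0,1]$ varies. The solution again has the form $m(-a\Delta)u_0$.

\subsection{Model Problem III: General Relaxation Profile}
A function $m:[0,\infty)\to\R$, not identically zero, is called a \emph{profile} if
\begin{equation}\label{eq-profile}
|m(\lambda)-m(0)|\le C\lambda^{c},\qquad |m(\lambda)|\le C\lambda^{-c}\qquad(\lambda>0),
\end{equation}
and if $y\mapsto m(e^y)$ has a bounded analytic extension to a strip $|\operatorname{Im}y|<\vartheta$ for some $\vartheta\in(0,\pi/2]$. Let $\theta$ be the supremum of these $\vartheta$, and define
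\[
\kappa=\frac{\pi}{2\theta}\ge1,\qquad F(y)=m(e^y)-m(0)\exp(-e^y).
\]
Proposition~\ref{prop-angle} shows that Model Problems I and II are of this type, with $\kappa$ as in~\eqref{eq-kappa}. The solution operator at scale $a$ is
\[
\Sol=m(-a\Delta),\qquad \Sol e_k=m_ke_k,\qquad m_k=m(4\pi^2a|k|^2).
\]
Dividing $m$ by a constant only rescales $\eps$, so we assume $|m|\le1$.

\subsection{Data, Outputs and Cost}
Divide $\T^d$ into $N=2^{bd}$ cubic cells of side $2^{-b}$. A function is \emph{digital} if it is constant on each cell and has values in $2^{-b}\Z\cap[-1,1]$. The data $u_0$ and $g$ are digital. A query returns the value of one of them on one cell, and a quantum query is the usual reversible version of this operation. Put
\[
u=\Sol u_0,\qquad v(x)=\langle g(\cdot-x),\Sol u_0\rangle .
\]
An algorithm receives $d,b,a,\eps$ and a point $x$, makes queries, and returns an estimate $\widehat u(x)$ or $\widehat v(x)$. It has accuracy $\eps$ if, for all digital data,
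\[
\int_{\T^d}\E|\widehat u(x)-u(x)|^2dx\le\eps^2\quad\text{(point values)},\qquad
\sup_x\E|\widehat v(x)-v(x)|^2\le\eps^2\quad\text{(averages)}.
\]
We compare three kinds of algorithm.
\begin{itemize}
\item A \emph{classical} algorithm is randomized and adaptive.
\item A \emph{sampled circuit} is a quantum circuit with at most four queries and a real-valued outcome. The estimate is the mean of $R$ independent shots.
\item An \emph{unrestricted quantum} algorithm is any quantum query algorithm.
\end{itemize}
The \emph{cost} at accuracy $\eps$ is the least total number of queries per point $x$ that suffices for all $d,b\ge1$ and all $a\in(0,1]$. Operations other than queries are free, although we also count the gates of our QNN.

\section{Background and Related Works}\label{sec-bg}

\subsection{Physics-Informed Solvers}
Fractional PINNs discretize the memory term~\cite{Pang}, auxiliary PINNs represent it by additional outputs~\cite{Yuan}, and Monte Carlo variants address high dimension~\cite{MXY}. The two QPINNs of~\cite{GB} are quantum counterparts of the first two methods. Their network applies to each qubit one rotation $R_y$ whose angle is affine in the input. It then runs an input-independent circuit and reads out Pauli-$Z$ expectations. We keep this feature map and readout, but allow any layout of CNOT gates and let the circuit query the data. Approximation rates for other QNNs appear in~\cite{GJ}, and exponentially growing encoding frequencies in~\cite{STJ}.

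\subsection{Quantum Algorithms and Lower Bounds}
Leong et al.~\cite{Leong} give a variational algorithm for time-fractional equations. Ameri, Dutt and Krovi~\cite{ADK} prepare quantum states that encode solutions of linear Volterra equations. The speedups for heat flow in~\cite{LMS} and for continuum elasticity in~\cite{Jennings} are measured against particular classical methods. Our averages are modeled on the task of~\cite{LMS}, which is to compute the heat in a region. Lower bounds against all classical algorithms are known when the matrix that generates the evolution is a black box~\cite{Babbush,MS}. Here the operator is the explicit Laplacian and only the data are hidden. The entries of Table~\ref{tab} for $\kappa=1$ are the familiar exponents of mean estimation~\cite{BHMT,NW}. We are not aware of earlier matching bounds for $\kappa>1$.

Several of our tools come from earlier work. The circuit of Section~\ref{sec-qnn} is a Fourier-multiplier version of the Forrelation circuit of Aaronson and Ambainis~\cite{AA}. Rounded Gaussian data, and their analysis through second-order Fourier coefficients, come from~\cite{AA,RT,Tal}. We use Gaussian interpolation as in~\cite{BS} and the random restriction of~\cite{CHHL}. Lemma~\ref{lem-two} is a hybrid argument in the manner of~\cite{BBBV,Belovs}. Expanding a multiplier in imaginary powers is a standard device of harmonic analysis~\cite{Cowling}, and adaptive inner sample sizes are used in nested simulation~\cite{GH}.

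\subsection{Results Used in the Proofs}
\begin{enumerate}
\item[(F1)] \emph{Amplitude estimation}~\cite{BHMT}, followed by a median. If a circuit with $q$ queries has an outcome bounded by $B\ge\eps$, its mean can be estimated with root mean square error $\eps$ using $\cO(q(B/\eps)\log(2B/\eps))$ queries.
\item[(F2)] \emph{Phase estimation}~\cite{CEMM}. Apply the inverse quantum Fourier transform to $2^{-n/2}\sum_{l<2^n}e^{2\pi ilx}|l\rangle$ and measure. The result, divided by $2^n$, is farther than $r$ from $x$ on $\T$ with probability at most $C2^{-n}/r$.
\item[(F3)] \emph{Fourier weight of decision trees}~\cite{Tal}, \cite[Theorem 1.8]{SSW}. If $T:\{-1,1\}^n\to\{0,1\}$ is computed by a decision tree of depth $q$, then $\sum_{i<j}|\widehat T(\{i,j\})|\le Cq\sqrt{1+\log n}$.
\item[(F4)] \emph{Mean central limit theorem}~\cite{Goldstein}. A sum of independent copies of a centered variable $X$ can be coupled to a centered Gaussian of the same variance, at expected distance at most $C\,\E|X|^3/\E X^2$.
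\item[(F5)] \emph{Gaussian interpolation}~\cite[Section 7.2]{Vershynin}. Let $\mathbf Y_\pm$ be independent centered Gaussian vectors with covariances $\Sigma^\pm$, and let $f$ be smooth with bounded derivatives. Then
\[
\E f(\mathbf Y_+)-\E f(\mathbf Y_-)=\frac12\sum_{i,j}(\Sigma^+-\Sigma^-)_{ij}\int_0^1\E\,\partial_{ij}f\big(\sqrt r\,\mathbf Y_++\sqrt{1-r}\,\mathbf Y_-\big)\,dr .
\]
\end{enumerate}

\section{Approximation Capabilities of the QNN}\label{sec-qnn}

We first record the regularity of a profile and compute its angle for the fractional models. We then construct a QNN for the averaged solution.

\begin{lemma}\label{lem-profile}
Let $m$ be a profile.
\begin{enumerate}
\item[(a)] We have $|F(y)|\le Ce^{-c|y|}$ for $y\in\R$, and $|m(r^2)-m(r'^2)|\le C|r-r'|^c$ for $r,r'\ge0$. We may take $c\le1/4$.
\item[(b)] If $0<\vartheta<\theta$, then $|\widehat F(\omega)|\le Ce^{-\vartheta|\omega|}$.
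\item[(c)] If $\theta<\vartheta<\pi/2$, then $|\widehat F(\omega)|\ge e^{-\vartheta\omega}$ for arbitrarily large $\omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bound on $F$ follows from~\eqref{eq-profile}. Let $0<r'-r\le1$. By Cauchy's estimate, $m(e^y)$ is Lipschitz in $y$. If $r\ge\sqrt{r'-r}$, this gives $|m(r^2)-m(r'^2)|\le C\log(r'/r)\le C\sqrt{r'-r}$. Otherwise $r'\le2\sqrt{r'-r}$, and we compare both values with $m(0)$. Since $m$ is bounded, the inequality extends to all $r,r'$, and its exponent may be decreased. This proves (a).

For $y_1\in\R$, the function $F(y)e^{-(y-y_1)^2}$ is at most $Ce^{-c|y_1|}$ on the real line. It is bounded independently of $y_1$ on each closed strip of half-width less than $\theta$. By the three-lines theorem, $F$ decays exponentially on the strip $|\operatorname{Im}y|\le\vartheta$. Shifting the contour in $\widehat F$ gives (b).

Suppose (c) fails. Since $|\widehat F|$ is even, $|\widehat F(\omega)|\le Ce^{-\vartheta|\omega|}$ for all $\omega$. Fourier inversion then extends $F$, and hence $m(e^y)$, boundedly to a strip of half-width greater than $\theta$. This contradicts the definition of $\theta$.
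\end{proof}

\begin{proposition}\label{prop-angle}
In Model Problems I and II, $m$ is a profile and $\kappa=\max\{1,\sigma/(2-\gamma)\}$. In Model Problem I, moreover, $|\widehat F(\omega)|\le Ce^{-\pi|\omega|/(2\kappa)}$. If also $\kappa>1$, then $|\widehat F(\omega)|\ge c\,\omega^{-1/2}e^{-\pi\omega/(2\kappa)}$ for all large $\omega$.
\end{proposition}

\begin{proof}
The profile of~\eqref{model1} is that of~\eqref{model2} with $t=1$ and no lower-order terms. Put
\[
A(s)=s^\alpha+\sum_jc_js^{\alpha_j},\qquad P(s)=s^\beta\Big(A(s)+\sum_lc_l's^{-\beta_l}\Big).
\]
Both $s^\beta A(s)$ and $P(s)$ equal $s^\gamma(1+o(1))$ as $|s|\to\infty$. Laplace inversion gives $m(\lambda)=\Phi(\lambda^\sigma)$, where
\[
\Phi(w)=\frac1{2\pi i}\int_{\mathcal C}e^{st}\,\frac{s^{\beta-1}A(s)}{P(s)+w}\,ds .
\]
The contour $\mathcal C$ is the boundary of $\mathcal D=\{|s|\ge r_0,\ |\arg s|\le\pi/2+\xi\}$, where $\xi>0$ is small and $r_0$ is such that $P+w$ has no zero in $\mathcal D$. Taking $r_0$ large shows that $\Phi$ is entire.

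Now fix $r_0$ so that $|P|\ge1$ and $|\arg P|\le\gamma\pi/2+3\xi$ on $\mathcal D$. If $|\arg w|\le\pi-\gamma\pi/2-4\xi$, then $|P+w|\ge c(|P|+|w|)$ on $\mathcal D$. Hence $|\Phi(w)|\le C/(1+|w|)$ in this sector.

Next let $w=r^\gamma e^{i(\pi-\gamma\tau)}$, where $0<\tau<\pi/2$ and $r\to\infty$. Every zero of $P+w$ in $\mathcal D$ has the form $re^{-i\tau}(1+o(1))$. Hurwitz's theorem, applied to $P(rz)/r^\gamma\to z^\gamma$, shows that there is exactly one such zero $s_*$ and that it is simple. So $\Phi(w)$ is the integral over the fixed contour, which remains bounded, plus the residue $(\gamma^{-1}+o(1))e^{s_*t}$, which does not. Thus $\Phi$ is unbounded on every ray with $\pi-\gamma\pi/2<\arg w<\pi$.

It follows that $m$ is not identically zero and satisfies~\eqref{eq-profile}. It also follows that $m(e^y)=\Phi(e^{\sigma y})$ is bounded on strips of half-width less than $\pi(2-\gamma)/(2\sigma)$, and on no strip of greater half-width. This gives the value of $\kappa$.

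For Model Problem I we use the Mellin transform~\cite{GKMR}
\[
\int_0^\infty E_\gamma(-w)w^{z-1}dw=\frac{\Gamma(z)\Gamma(1-z)}{\Gamma(1-\gamma z)},\qquad 0<\operatorname{Re}z<1 .
\]
By analytic continuation,
\[
\widehat F(\omega)=\frac{\Gamma(z/\sigma)\Gamma(1-z/\sigma)}{\sigma\,\Gamma(1-\gamma z/\sigma)}-\Gamma(z),\qquad z=-i\omega\neq0 .
\]
Recall that $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$. As $\omega\to\infty$, the moduli of the two terms are therefore comparable to $\omega^{-1/2}e^{-\pi(2-\gamma)\omega/(2\sigma)}$ and $\omega^{-1/2}e^{-\pi\omega/2}$. Both remaining claims follow.
\end{proof}

\begin{theorem}\label{thm-qnn}
Let $m$ be a profile with $|m|\le1$, fix $p>0$, and let $v(x,t)$ be the average at scale $a=t^p$. For all $d,b,\eps$ there are an integer $n=\cO(b+\log(d/\eps))$ and a QNN of the following form. Each of $(d+1)n$ qubits receives one rotation $R_y$ by an affine function of $(x,t)$. This is followed by an input-independent circuit with four queries and $(dn)^{\cO(1)}$ work qubits, one-qubit gates and CNOT gates. For all digital data, the Pauli-$Z$ expectation $\phi(x,t)$ of one output qubit satisfies
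\[
\sup_{x\in\T^d,\ 0\le t\le1}|\phi(x,t)-v(x,t)|\le\eps .
\]
\end{theorem}

\begin{proof}
\emph{Regularity.} A shift by $h$ changes the cell of a set of points of measure at most $2^b\sum_i|h_i|$. So every digital $f$ satisfies
\begin{equation}\label{eq-shift}
\|f(\cdot+h)-f\|^2\le4\min\Big\{1,\ 2^b\sum_i|h_i|\Big\}.
\end{equation}
Let $\mathbf e_i$ be the coordinate vectors. Parseval's identity and~\eqref{eq-shift} give
\[
\sum_k|k|^{1/2}|\langle u_0,e_{-k}\rangle|^2\le C\sum_i\int_0^\infty\|u_0(\cdot+r\mathbf e_i)-u_0\|^2\,\frac{dr}{r^{3/2}}\le Cd\,2^{b/2}.
\]
We use~\eqref{eq-shift} for the dependence of $v$ on $x$, and the last bound together with Lemma~\ref{lem-profile}(a) for its dependence on $t$. This yields
\begin{equation}\label{eq-holder}
|v(x,t)-v(x',t')|\le Cd\,2^b\big(\max_i|x_i-x_i'|+|t-t'|\big)^c .
\end{equation}

\emph{Feature map.} A fixed one-qubit gate maps $R_y(z)|0\rangle$ to $(|0\rangle+e^{iz}|1\rangle)/\sqrt2$, up to a global phase. For each coordinate use the angles $2\pi2^jx_i$, $0\le j<n$, and do the same for $(t+1)/3$. This prepares the states in (F2). After inverse Fourier transforms, the registers hold estimates $\widetilde x\in2^{-n}\Z^d$ and $\widetilde t$, and we clip the latter to $[0,1]$. Except with probability $Cd2^{-n/2}$, each coordinate has error at most $3\cdot2^{-n/2}$. From now on these registers serve only as controls, so the output is an average over $(\widetilde x,\widetilde t)$. By~\eqref{eq-holder}, if $n=\lceil C(b+\log(d/\eps))\rceil$, it suffices to produce $v(\widetilde x,\widetilde t)$ to within $\eps/2$.

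\emph{Discretization.} Let $\Sol$ be the operator at time $\widetilde t$. Let $\mathcal P$ be averaging over the cubes of side $2^{-n}$. It fixes $u_0$ and $g(\cdot-\widetilde x)$. For $-2^{n-1}\le k_i<2^{n-1}$, let $\widetilde e_k$ be the step function that agrees with $e_k$ at the centers of these cubes. These functions form an orthonormal basis of the range of $\mathcal P$. Define $\Sol_n\widetilde e_k=m_k\widetilde e_k$.

If $k'\equiv k \pmod{2^n}$, then $\mathcal Pe_{k'}=\pm\sqrt{w_{k'}}\,\widetilde e_k$, where $w_{k'}=\prod_i\operatorname{sinc}^2(\pi k_i'2^{-n})$ and $\operatorname{sinc}y=(\sin y)/y$. These weights sum to one over each residue class. Hence $\mathcal P\Sol\mathcal P$ is also diagonal, with eigenvalues $\widetilde m_k=\sum_{k'\equiv k}w_{k'}m_{k'}$, and
\[
|\widetilde m_k-m_k|^2\le4(1-w_k)\le C\sum_i\sin^2(\pi k_i2^{-n}).
\]
By Parseval's identity and~\eqref{eq-shift},
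\[
\|(\mathcal P\Sol\mathcal P-\Sol_n)u_0\|^2\le C\sum_i\|u_0(\cdot+2^{-n}\mathbf e_i)-u_0\|^2\le Cd\,2^{b-n}.
\]
So $\langle g(\cdot-\widetilde x),\Sol_nu_0\rangle$ is within $\eps/4$ of $v(\widetilde x,\widetilde t)$.

\emph{Circuit.} Take a register of $dn$ qubits, indexing the small cubes $z$, and three ancillas. To \emph{load} a number $w\in[-1,1]$ means to rotate a fresh ancilla so that its amplitude at $|0\rangle$ is $w$. Let $U$ consist of the following steps:
\begin{enumerate}
\item apply Hadamard gates to the register and load $u_0(z)$;
\item transform to the basis $\widetilde e_k$ by quantum Fourier transforms, load $m_k$, and transform back;
\item load $g(z-\widetilde x)$ and apply Hadamard gates to the register.
\end{enumerate}
Then $\langle0|U|0\rangle=\langle g(\cdot-\widetilde x),\Sol_nu_0\rangle$. A Hadamard test makes this number the Pauli-$Z$ expectation of one qubit. Only the three rotations need to be controlled by that qubit. Loading a data value takes one query to compute it and one to erase it, so there are four queries in all.

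It remains to compute $m_k$ to accuracy $c\eps$. If $k=0$ or $\widetilde t=0$, it equals $m(0)$. Otherwise compute $y=\log(4\pi^2\widetilde t^{\,p}|k|^2)$. For $|y|>C\log(1/\eps)$, use $m(0)$ or $0$, as allowed by~\eqref{eq-profile}. On the remaining interval, $m(e^y)$ is approximated by $\cO(\log(1/\eps))$ Taylor polynomials of degree $\cO(\log(1/\eps))$, because it is bounded and analytic in a strip. These computations and the rotation angles require $(dn)^{\cO(1)}$ gates of reversible arithmetic.
\end{proof}

\begin{corollary}\label{cor-qnn}
For every profile, averages cost $\cO(\eps^{-2})$ with a sampled circuit and $\tO(\eps^{-1})$ with an unrestricted quantum algorithm.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm-qnn} with accuracy $\eps/2$. The outcome is $\pm1$, so we may average $\cO(\eps^{-2})$ shots or use (F1).
\end{proof}

\section{Proposed Monte Carlo Methodology}\label{sec-method}

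A classical algorithm can apply the heat semigroup by sampling. Let $\Pi$ be a complex measure on $(0,\infty)$ with total variation $B$ and Laplace transform $p(\lambda)=\int e^{-s\lambda}\Pi(ds)$. Draw $s$ from $|\Pi|/B$. Then
\begin{equation}\label{eq-sample}
B\,\frac{d\Pi}{d|\Pi|}(s)\;u_0\big(x+\sqrt{2as}\,Z\big)
\end{equation}
is bounded by $B$, uses one query, and has mean $(p(-a\Delta)u_0)(x)$. Both methods of this section are built from such samples.

Throughout the section, $\kappa'\ge1$ is a number for which
\begin{equation}\label{eq-decay}
|\widehat F(\omega)|\le Ce^{-\pi|\omega|/(2\kappa')}.
\end{equation}
By Lemma~\ref{lem-profile}(b), any $\kappa'>\kappa$ will do. In Model Problem I we may take $\kappa'=\kappa$.

\begin{lemma}\label{lem-decomp}
Let $\Omega=(2\kappa'/\pi)\log(C/\eps)$ with $C$ large. For $|\omega|\le\Omega$ there are measures $\Pi_\omega$ of total variation $\tO(e^{\pi|\omega|/2})$ whose Laplace transforms satisfy $|p_\omega|\le2$ on $[0,\infty)$ and, for both $j=1$ and $j=2$,
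\begin{equation}\label{eq-decomp}
\sup_{\lambda\ge0}\Big|m(\lambda)-m(0)e^{-\lambda}-\frac1{2\pi}\int_{-\Omega}^{\Omega}\widehat F(\omega)\,p_{\omega/j}(\lambda)^j\,d\omega\Big|\le\frac\eps2 .
\end{equation}
\end{lemma}

\begin{proof}
For $\Lambda,\Theta\ge2$, put $\chi(\lambda)=(1-e^{-\Lambda\lambda})e^{-\lambda/\Lambda}$ and
\[
p_\omega(\lambda)=\frac{\chi(\lambda)}{\Gamma(1-i\omega)}\int_{1/\Theta}^{\Theta}\lambda e^{-s\lambda}s^{-i\omega}\,ds .
\]
Integration by parts writes the integral as the Laplace transform of a measure of total variation at most $2+2|\omega|\log\Theta$. The factor $\chi$ is the transform of a measure of total variation $2$, and $|\Gamma(1-i\omega)|^{-1}\le e^{\pi|\omega|/2}$. This gives the bound on $\Pi_\omega$ whenever $\Theta=\eps^{-\cO(1)}$.

The expression in~\eqref{eq-decomp} vanishes at $\lambda=0$, so let $\lambda>0$. Taken over all $s>0$, the integral above equals $\Gamma(1-i\omega)\lambda^{i\omega}$. The omitted part has modulus at most $\lambda/\Theta+e^{-\Theta\lambda}$. Since $\lambda\chi(\lambda)\le\Lambda$ and $\chi(\lambda)e^{-\Theta\lambda}\le\Lambda/\Theta$, we obtain
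\begin{equation}\label{eq-imag}
|p_\omega(\lambda)-\chi(\lambda)\lambda^{i\omega}|\le2e^{\pi\Omega/2}\Lambda/\Theta .
\end{equation}
Fourier inversion gives $F(\log\lambda)=(2\pi)^{-1}\int\widehat F(\omega)\lambda^{i\omega}d\omega$. We pass from this identity to~\eqref{eq-decomp} in three steps.

First, $1-\chi^j\le\min\{1,2(\lambda+\lambda^{-1})/\Lambda\}$. So multiplying $F(\log\lambda)$ by $\chi^j$ changes it by at most $C\Lambda^{-c}$, which is below $\eps/6$ for a suitable $\Lambda=\eps^{-\cO(1)}$. Second, by~\eqref{eq-decay}, dropping $|\omega|>\Omega$ costs at most $\eps/6$. Third, choose $\Theta=\eps^{-\cO(1)}$ so that the right side of~\eqref{eq-imag} is at most $c\eps$. Then $|p_\omega|\le2$, and replacing $(\chi\lambda^{i\omega/j})^j$ by $p_{\omega/j}^j$ costs at most $\eps/6$.
\end{proof}

\subsection{Direct Sampling for Point Values}

\begin{proposition}\label{prop-point-upper}
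Point values cost $\tO(\eps^{-2\kappa'})$ classically or with a sampled circuit, and $\tO(\eps^{-\kappa'})$ with an unrestricted quantum algorithm.
\end{proposition}

\begin{proof}
By~\eqref{eq-decomp} with $j=1$, the profile is uniformly within $\eps/2$ of the Laplace transform $p$ of a measure of total variation at most
\[
B=1+\int_{-\Omega}^{\Omega}\tO\big(e^{\pi|\omega|(1-1/\kappa')/2}\big)\,d\omega=\tO(\eps^{1-\kappa'}).
\]
Hence $\|u-\operatorname{Re}p(-a\Delta)u_0\|\le\eps/2$. By~\eqref{eq-sample}, the value of $\operatorname{Re}p(-a\Delta)u_0$ at $x$ is a linear combination of the cell values of $u_0$, with coefficients whose absolute sum is at most $B$. It is therefore the mean of a one-query outcome bounded by $B$, which a classical algorithm or a circuit can generate. Averaging takes $\cO(B^2/\eps^2)$ queries, and (F1) takes $\tO(B/\eps)$.
\end{proof}

\subsection{Nested Sampling for Averages}

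For an average we can apply half of each imaginary power to $u_0$ and half to $g$. The two resulting functions are controlled only in $L^2$, so their product may be concentrated on a small set. The next lemma deals with this: where the factors are large, few inner samples are needed to evaluate them.

\begin{lemma}\label{lem-nested}
Let $X$ be a random point. Suppose that, given $X$, we can draw independent samples of two complex random variables bounded by $B\ge2$, with conditional means $f_1(X)$ and $f_2(X)$. If $\E|f_1|^2\le4$ and $\E|f_2|^2\le4$, then $\E[f_1f_2]$ has an unbiased estimator with second moment $\cO(\log B)$ that uses $\cO(B^2\log^2B)$ samples.
\end{lemma}

\begin{proof}
Put $H=\max\{|f_1|,|f_2|\}$, $J=\lceil\log_2B\rceil$ and $h_j=B2^{-j}$. For $0\le j<J$, let $\widehat H_j$ be the estimate of $H$ formed from $\lceil C4^j\log B\rceil$ fresh samples of each variable. By Hoeffding's inequality, the event
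\[
\mathcal G=\{\,|\widehat H_j-H|\le h_j/2\ \text{ for all }j<J\,\}
\]
has probability at least $1-B^{-4}$. Let $\ell$ be the first $j<J$ with $\widehat H_j\ge h_j$, and let $\ell=J$ if there is none. For $0\le j\le J$, define
\[
W_j=\mathbf 1_{\{\ell=j\}}\,\overline f_1\,\overline f_2,
\]
where $\overline f_1$ and $\overline f_2$ are independent means of $4^j$ fresh samples each. Then $\sum_j\E W_j=\E[f_1f_2]$. The event $\{\ell=j\}$ depends only on the estimates $\widehat H_i$ with $i\le j$. So one copy of $W_j$ takes $\cO(4^j\log B)$ samples.

Given $X$ and $\ell$, the second moment of $W_j$ is at most $\mathbf 1_{\{\ell=j\}}(H^2+h_j^2)^2$. On $\mathcal G\cap\{\ell=j\}$ we have $H\le3h_j$. If $j<J$ we also have $H\ge h_j/2$ there, so this event has probability at most $32/h_j^2$ by Markov's inequality. The same probability bound is trivial for $j=J$, since $h_J\le1$. Therefore
\[
\E|W_j|^2\le100h_j^4\cdot\frac{32}{h_j^2}+4B^4\cdot B^{-4}\le Ch_j^2 ,
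\]
where we used $h_j>1/2$. The mean of $\lceil h_j^2\rceil$ independent copies of $W_j$, each with its own $X$, has variance $\cO(1)$ and takes $\cO(B^2\log B)$ samples. Summing independent such means over $j$ completes the proof, because $|\E[f_1f_2]|\le4$.
\end{proof}

\begin{proposition}\label{prop-avg-upper}
Averages cost $\tO(\eps^{-\max\{2,\kappa'\}})$ classically.
\end{proposition}

\begin{proof}
Write $g_x=g(\cdot-x)$. By~\eqref{eq-decomp} with $j=2$, the average $v(x)$ is within $\eps/2$ of
\[
m(0)\langle g_x,e^{a\Delta}u_0\rangle+\frac1{2\pi}\int_{-\Omega}^{\Omega}\widehat F(\omega)\,\mathcal J(\omega)\,d\omega,\qquad
\mathcal J(\omega)=\big\langle p_{\omega/2}(-a\Delta)g_x,\ p_{\omega/2}(-a\Delta)u_0\big\rangle .
\]
The first term takes $\cO(\eps^{-2})$ samples. Apply Lemma~\ref{lem-nested} with $X$ uniform on $\T^d$, the samples~\eqref{eq-sample}, and $B=\tO(e^{\pi|\omega|/4})$. It gives an unbiased estimator of $\mathcal J(\omega)$ with second moment $\tO(1)$ that uses $\tO(e^{\pi|\omega|/2})$ queries.

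Split $[-\Omega,\Omega]$ at the integers $l$. On the $l$-th piece, $|\widehat F|\le A_l:=Ce^{-\pi|l|/(2\kappa')}$, and $A_l\ge c\eps$. Draw $\omega$ uniformly from this piece, apply the estimator, and multiply by $\widehat F(\omega)$ and the length of the piece. Averaging $\tO(A_l^2/\eps^2)$ repetitions on each piece makes the total variance at most $\eps^2/4$. The number of queries is
\[
\sum_{|l|\le\Omega+1}\tO\big(\eps^{-2}e^{\pi|l|(1/2-1/\kappa')}\big)=\tO\big(\eps^{-2}+\eps^{-\kappa'}\big).
\]
We return the real part of the result.
\end{proof}

\section{Lower Bounds and the Exact Advantage}\label{sec-lower}

In Sections~\ref{sub-focus} and~\ref{sub-avg}, and in Proposition~\ref{prop-point-lower}, we assume $\kappa>1$. We fix $\vartheta\in(\theta,\pi/2)$ and a sufficiently large $\omega$ such that
\begin{equation}\label{eq-admissible}
|\widehat F(\omega)|\ge e^{-\vartheta\omega}.
\end{equation}
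Put
\[
\eta=4e^{-\pi\omega/2},\qquad d=\lceil8\omega^2\rceil+2 .
\]
Note that $\eta$ is exponentially smaller than $|\widehat F(\omega)|$.

\subsection{A Focusing Initial Datum}\label{sub-focus}

We superpose bumps of all widths, with a phase that oscillates in the logarithm of the width. The bumps almost cancel at every point, while the solution at the origin is much larger.

\begin{lemma}\label{lem-focus}
There are $a\in[e^{-C\omega},1]$ and a trigonometric polynomial $K=\sum_{|k|\le e^{C\omega}}\nu_ke_k$ on $\T^d$, with $\nu_k=\nu_{-k}\in\R$, such that
\[
\sum_k|\nu_k|\le1,\qquad \sup|K|\le\eta,\qquad \rho:=(\Sol K)(0)\ge\frac{c\,|\widehat F(\omega)|}{\omega}.
\]
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density. Moving the contour to $\operatorname{Im}y=-\pi/2$ shows that, for every $r\ge0$,
\begin{equation}\label{eq-cancel}
\Big|\int\varphi(y)e^{-i\omega y}\exp(-re^y)\,dy\Big|\le e^{\pi^2/8}e^{-\pi\omega/2}\le0.9\,\eta .
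\end{equation}

\emph{Choice of the central scale.} Let $\Xi=\log(|Z|^2/d)$. Then $\E e^{\Xi}=1$ and $\E e^{-\Xi}=d/(d-2)$. So $\E e^{|\Xi|}\le3$, and
\[
\E\,\Xi^2\le\E(e^\Xi-2+e^{-\Xi})=\frac2{d-2}\le\frac1{4\omega^2}.
\]
In particular $|\E e^{i\omega\Xi}|\ge1/2$. Define
\[
G(y_0)=\int\varphi(y)e^{-i\omega y}\,\E F(y_0+y+\Xi)\,dy .
\]
By Fubini's theorem, $\widehat G(\omega)=\widehat F(\omega)\,\E e^{i\omega\Xi}$, and hence $\int|G|\ge|\widehat F(\omega)|/2$. Lemma~\ref{lem-profile}(a) gives $|G(y_0)|\le Ce^{-c|y_0|}$. In view of~\eqref{eq-admissible}, there is a point $y_0$ with $|y_0|\le C\omega$ and $|G(y_0)|\ge c|\widehat F(\omega)|/\omega$. By~\eqref{eq-cancel} and the definition of $F$,
\begin{equation}\label{eq-signal}
\Big|\int\varphi(y)e^{-i\omega y}\,\E\,m(e^{y_0+y+\Xi})\,dy\Big|\ge|G(y_0)|-\eta .
\end{equation}

\emph{Passage to the torus.} Let the coordinates of $\mathbf k(s)\in\Z^d$ be independent continuous-time simple random walks of rate one, observed at time $s$. Then
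\begin{equation}\label{eq-walk}
\E\,e_{\mathbf k(s)}(x)=\exp\Big(-s\sum_i(1-\cos2\pi x_i)\Big),\qquad \E|\mathbf k(s)|^2=sd .
\end{equation}
Each coordinate is a sum of $\lceil s\rceil$ independent increments over a time $s'\le1$. An increment has variance $s'$ and third absolute moment at most $5s'$. So (F4) gives a coupling with $\E|\mathbf k(s)-\sqrt sZ|\le Cd$, for every $s>0$. Put $h=2\pi\sqrt a$. By Lemma~\ref{lem-profile}(a) and Jensen's inequality,
\begin{equation}\label{eq-clt}
\big|\E\,m(h^2|\mathbf k(s)|^2)-\E\,m(h^2s|Z|^2)\big|\le C(hd)^c\le\eta
\end{equation}
if we choose $a=e^{-C\omega}$ with $C$ large.

Let $s(y)=e^{y_0+y}/(h^2d)$, so that $h^2s(y)|Z|^2=e^{y_0+y+\Xi}$. Define
\[
\nu'_k=\int\varphi(y)e^{-i\omega y}\,\Pr[\mathbf k(s(y))=k]\,dy .
\]
These coefficients are even in $k$, and $\sum|\nu_k'|\le1$. By~\eqref{eq-walk} and~\eqref{eq-cancel}, $|\sum\nu'_ke_k|\le0.9\eta$ everywhere. By~\eqref{eq-signal} and~\eqref{eq-clt}, $|\sum\nu_k'm_k|\ge|G(y_0)|-2\eta$. Moreover,
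\[
\sum_k|\nu'_k|\,|k|^2\le e^{y_0+1/2}h^{-2}\le e^{C\omega}.
\]
So for a larger $C$, the coefficients with $|k|>e^{C\omega}$ have absolute sum at most $0.1\eta$. Discard them, multiply the rest by a common phase that makes $\sum\nu'_km_k$ positive, and take real parts. The resulting $\nu_k$ satisfy the first two claims, and $\rho=\sum\nu_km_k\ge|G(y_0)|-3\eta$. This gives the third claim for large $\omega$.
\end{proof}

We now hide $K$ in random data. Let $\zeta_0$ be a real standard Gaussian. For $k\ne0$ let $\zeta_k$ be complex standard Gaussians, independent except that $\zeta_{-k}=\overline{\zeta_k}$. Define the real fields
\[
Y=\sum_k\sqrt{|\nu_k|}\,\zeta_ke_k,\qquad Y'=\sum_k\operatorname{sgn}(\nu_k)\sqrt{|\nu_k|}\,\zeta_ke_k .
\]
The fields $Y$, $Y'$ and $-Y'$ have the same law, with pointwise variance at most one. Their cross-covariance is $\E\,Y(z)Y'(z')=K(z-z')$.

Fix a smooth odd function $\psi:\R\to[-\frac12,\frac12]$ that equals the identity on $[-\frac14,\frac14]$, is constant on $[1,\infty)$, and has $|\psi'|\le1$. For a function $f$ and a number $\delta\in(0,1]$, let $[f]$ be the random digital function with independent values $\pm1$ whose mean on the cell with center $z$ is $\psi(\delta f(z))$.

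\begin{lemma}\label{lem-round}
There are $\delta=c\,\omega^{-1/2}$ and $b=\cO(\omega)$ such that $\E\|\Sol([Y]-\delta Y)\|^2\le\eta^2$.
\end{lemma}

\begin{proof}
Split $[Y]-\delta Y$ into the rounding noise, the error of replacing $\delta Y$ by $\psi(\delta Y)$ at the cell centers, and the error of freezing $\delta Y$ on each cell. The second part has mean square norm at most $Ce^{-1/(64\delta^2)}$, by the Gaussian tail bound. The third has mean square norm at most $Cd\,e^{C\omega}4^{-b}$, because all frequencies of $Y$ are at most $e^{C\omega}$. The operator $\Sol$ does not increase these norms.

Given $Y$, the noise $\xi$ has independent centered cell values of variance at most one. So each of its Fourier coefficients has second moment at most $2^{-bd}$. For every $L\ge1$, by~\eqref{eq-profile},
\begin{equation}\label{eq-noise}
\E\|\Sol\xi\|^2\le(3L)^d2^{-bd}+\sup_{|k|>L}m_k^2\le(3L2^{-b})^d+C(aL^2)^{-c}.
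\end{equation}
Choose the constant in $\delta$ small, then $L=e^{C\omega}$ large, and then $b=\cO(\omega)$ large. Each of the three parts then contributes at most $\eta/3$ in root mean square.
\end{proof}

The hard instances have these parameters $d,a,b$, and the accuracy is
\begin{equation}\label{eq-eps}
\eps_\omega=\delta^2\rho/40\ge c\,\omega^{-2}|\widehat F(\omega)| .
\end{equation}
For large $\omega$ we have $4\eta\le\eps_\omega$.

\subsection{Classical Lower Bound for Averages}\label{sub-avg}

\begin{proposition}\label{prop-avg-lower}
A classical algorithm for averages with accuracy $\eps_\omega$ makes at least $c\,\omega^{-1/2}\eta^{-1}$ queries.
\end{proposition}

\begin{proof}
Take $x=0$, $u_0=[Y]$ and $g=[\pm Y']$, with independent roundings. We show first that the algorithm must detect the sign.

The variable $\langle Y',\Sol Y\rangle=\sum\nu_km_k|\zeta_k|^2$ has mean $\rho$ and variance $2\sum\nu_k^2m_k^2\le2\|K\|^2\le2\eta^2$. Also
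\[
v(0)\mp\delta^2\langle Y',\Sol Y\rangle=\langle g,\Sol(u_0-\delta Y)\rangle+\langle\Sol(g\mp\delta Y'),\delta Y\rangle .
\]
Lemma~\ref{lem-round} and the Cauchy--Schwarz inequality therefore give $\E|v(0)\mp\delta^2\rho|\le4\eta\le\eps_\omega$. Hence $\E|\widehat v(0)\mp40\eps_\omega|\le2\eps_\omega$, and the estimate has the correct sign with probability at least $0.95$.

Suppose the algorithm makes $q$ queries. Fixing its random bits, we obtain a decision tree $T:\{-1,1\}^{2N}\to\{0,1\}$ of depth $q$ whose acceptance probabilities for the two signs differ by at least $0.9$. Identify $T$ with its multilinear extension. Let $\mathbf Y_\pm\in\R^{2N}$ list the values of $Y$ and $\pm Y'$ at the cell centers. With $\psi$ applied to each coordinate,
\begin{equation}\label{eq-adv}
\E\,T(\psi(\delta\mathbf Y_+))-\E\,T(\psi(\delta\mathbf Y_-))\ge0.9 .
\end{equation}

Let $\mu\in[-\frac12,\frac12]^{2N}$. Independently for each $i$, leave the $i$-th variable free with probability $1/2$, and otherwise fix it to a random sign of mean $2\mu_i$. The restricted tree $T'$ has depth at most $q$, and $\E\,T'(w)=T(\mu+w/2)$ by multilinearity. Thus $\partial_{ij}T(\mu)=4\,\E\,\widehat{T'}(\{i,j\})$ for $i\ne j$, and (F3) gives
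\[
\sum_{i\ne j}|\partial_{ij}T(\mu)|\le Cq\sqrt{bd}.
\]
The covariance matrices of $\mathbf Y_+$ and $\mathbf Y_-$ have the same diagonal, and their other entries differ by at most $2\sup|K|\le2\eta$. Apply (F5) to $f(\mathbf y)=T(\psi(\delta\mathbf y))$. For $i\ne j$, we have $|\partial_{ij}f(\mathbf y)|\le\delta^2|\partial_{ij}T(\psi(\delta\mathbf y))|$. So the left side of~\eqref{eq-adv} is at most
\[
C\delta^2\eta\,q\sqrt{bd}\le C\omega^{1/2}\eta\,q ,
\]
which completes the proof.
\end{proof}

\subsection{Classical and Quantum Lower Bounds for Point Values}

To treat all three models together, consider an estimate that is the mean of $R$ independent runs of a procedure with $q$ queries and real outcome $W$. Classical and unrestricted quantum algorithms are the case $R=1$.

\begin{lemma}\label{lem-two}
Let $\mu,\mu'\in[-\frac12,\frac12]^N$ differ by at most $\eta_0\le1$ in each coordinate. Let $W$ and $W'$ be the outcomes of a $q$-query procedure on random data with independent entries $\pm1$ of means $\mu$ and $\mu'$. Suppose that, for some $\eps>0$ and $R\ge1$,
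\[
|\E W-\E W'|\ge20\eps,\qquad \operatorname{Var}W\le100R\eps^2,\qquad\operatorname{Var}W'\le100R\eps^2 .
\]
Then $8Rq^2\eta_0^2\ge1$. If the procedure is classical, then $2Rq\eta_0^2\ge1$.
\end{lemma}

\begin{proof}
Let $\mathsf P,\mathsf P'$ be the laws of $W,W'$. Put $\mathsf h^2=\int(\sqrt{d\mathsf P}-\sqrt{d\mathsf P'})^2$ and $\mathsf d=|\E W-\E W'|$. Center the outcome at the midpoint of the two means and apply the Cauchy--Schwarz inequality. This gives
\[
\mathsf d^2\le\mathsf h^2\big(2\operatorname{Var}W+2\operatorname{Var}W'+\mathsf d^2\big)\le2R\,\mathsf h^2\mathsf d^2 .
\]
So $2R\,\mathsf h^2\ge1$, and it remains to bound $\mathsf h$.

Represent the $i$-th entry by the unit vector $\big(\sqrt{(1+\mu_i)/2},\sqrt{(1-\mu_i)/2}\big)$, whose polar angle is $\frac12\arccos\mu_i$. A rotation $U_i$ by an angle of at most $\eta_0$ maps it to the vector for $\mu_i'$.

A classical procedure may be assumed not to repeat a query. The two laws of each answer then have Hellinger affinity at least $\cos\eta_0$. By induction the two laws of the transcript have affinity at least $(\cos\eta_0)^q$. Hence $\mathsf h^2\le2-2(\cos\eta_0)^q\le q\eta_0^2$.

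For a quantum procedure, defer all measurements and store the data in $N$ extra qubits, prepared in the product of the unit vectors above. A query is $O=\sum_i|i\rangle\langle i|\otimes O_i$, where $O_i$ acts only on the answer register and the $i$-th data qubit. With $U=\bigotimes_iU_i$,
\[
U^\dagger OU=\sum_i|i\rangle\langle i|\otimes U_i^\dagger O_iU_i ,
\]
so $U^\dagger OU$ and $O$ differ by at most $2\eta_0$ in operator norm. All other gates commute with $U$. Therefore the outcome law for $\mu'$ is obtained by starting from the state for $\mu$ and replacing each $O$ by $U^\dagger OU$. The two final states are at distance at most $2q\eta_0$, and this bounds $\mathsf h$.
\end{proof}

\begin{proposition}\label{prop-point-lower}
An algorithm for point values with accuracy $\eps_\omega$ satisfies $Rq^2\ge c\eta^{-2}$. If it is classical, then $Rq\ge c\eta^{-2}$.
\end{proposition}

\begin{proof}
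Write $\eps=\eps_\omega$. For a point $x$ and a real trigonometric polynomial $f$, let $\mathsf m(x,f)$ and $\mathsf V(x,f)$ be the mean and variance of $W$ on the random data $u_0=[f]$. Call $(x,f)$ \emph{good} if
\[
|\mathsf m(x,f)-\delta(\Sol f)(x)|\le10\eps\qquad\text{and}\qquad\mathsf V(x,f)\le100R\eps^2 .
\]
For fixed data, the mean square error is the squared bias plus $\operatorname{Var}(W)/R$. So $\int|\E W-u(x)|^2dx\le\eps^2$ and $\int\E|W-u(x)|^2dx\le R\eps^2$. Let $x$ be uniform and independent of $Y$. By Lemma~\ref{lem-round} and the inequalities of Jensen and Minkowski,
\[
\E|\mathsf m(x,Y)-\delta(\Sol Y)(x)|^2\le4\eps^2,\qquad \E\,\mathsf V(x,Y)\le4R\eps^2 .
\]
By Markov's inequality, $(x,Y)$ is good with probability at least $0.92$.

Let $K_x=K(\cdot-x)$. Adding $K_x$ to $Y$ shifts $\zeta_k$ by a number of modulus $\sqrt{|\nu_k|}$. The joint density of the $\zeta_k$ is proportional to $\exp(-\frac12\sum_k|\zeta_k|^2)$, so the relative entropy between the two laws is at most $\frac12\sum|\nu_k|\le\frac12$. By Pinsker's inequality, the laws of $Y$ and $Y+K_x$ are at total variation distance at most $1/2$, for every $x$. Hence $(x,Y+K_x)$ is good with probability at least $0.42$.

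Consequently there are $x$ and $f$ for which both $(x,f)$ and $(x,f+K_x)$ are good. Since $\delta(\Sol K_x)(x)=\delta\rho\ge40\eps$, the two values of $\mathsf m$ differ by at least $20\eps$. The cell means of $[f]$ and $[f+K_x]$ differ by at most $\eta$. Lemma~\ref{lem-two} now gives the result.
\end{proof}

The same argument gives the usual bounds for mean estimation, which we need for all $\kappa\ge1$.

\begin{proposition}\label{prop-base}
For every profile and for either output, accuracy $\eps$ requires $Rq^2\ge c\eps^{-2}$. A classical algorithm requires $Rq\ge c\eps^{-2}$.
\end{proposition}

\begin{proof}
Take $d=1$. By analyticity we can fix $a\in(0,1]$ with $m_1\ne0$. Compare random data $\pm1$ with cell means $0$ and with cell means $(80\eps/m_1)\cos2\pi z$. By~\eqref{eq-noise}, for a suitable $b=\cO(\log(1/\eps))$ the solutions are within $\eps$ in root mean square of $0$ and of $80\eps\cos2\pi x$.

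For point values, the Markov estimates of the preceding proof hold for both laws on a set of $x$ of measure at least $0.84$. This set contains a point with $|\cos2\pi x|\ge1/2$, where the two targets differ by at least $40\eps$. For averages, take $x=0$ and the fixed window $g(z)=\operatorname{sgn}\cos2\pi z$. The two targets are then $0$ and $160\eps/\pi$, the means of $W$ are within $2\eps$ of them, and the variances are at most $4R\eps^2$. In both cases Lemma~\ref{lem-two} applies with $\eta_0=C\eps$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm-main}
Let $m$ be a profile with index $\kappa=\pi/(2\theta)$. Fix one of the two outputs and one of the three kinds of algorithm, and let $p$ be the corresponding entry of Table~\ref{tab}. Then
\[
\limsup_{\eps\to0}\frac{\log\operatorname{cost}(\eps)}{\log(1/\eps)}=p .
\]
In Model Problems I and II, $\kappa=\max\{1,\sigma/(2-\alpha-\beta)\}$. In Model Problem I, moreover, for all small $\eps$,
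\[
\eps^{-p}\log^{-C}(1/\eps)\le\operatorname{cost}(\eps)\le\eps^{-p}\log^{C}(1/\eps).
\]
The lower bounds hold already for data with values $\pm1$ and for $d=\cO(\log^2(1/\eps))$, $b=\cO(\log(1/\eps))$ and $a\ge\eps^{C}$.
\end{theorem}

\begin{proof}
The value of $\kappa$ is given by Proposition~\ref{prop-angle}. The upper bounds are Corollary~\ref{cor-qnn} and Propositions~\ref{prop-point-upper} and~\ref{prop-avg-upper}. In them we let $\kappa'$ decrease to $\kappa$, or take $\kappa'=\kappa$ in Model Problem I.

Proposition~\ref{prop-base} gives the lower bound $c\eps^{-2}$ in the first two columns and $c\eps^{-1}$ in the third. This settles the case $\kappa=1$ and the two quantum entries for averages.

Let $\kappa>1$ and $\vartheta\in(\theta,\pi/2)$. By Lemma~\ref{lem-profile}(c), condition~\eqref{eq-admissible} holds for arbitrarily large $\omega$. For these $\omega$ put $\eps=c\,\omega^{-2}e^{-\vartheta\omega}$. Then $\eps\le\eps_\omega$ by~\eqref{eq-eps}, and $\eta^{-1}=\eps^{-\pi/(2\vartheta)+o(1)}$. By Proposition~\ref{prop-avg-lower}, averages cost at least $c\,\omega^{-1/2}\eta^{-1}$ classically. By Proposition~\ref{prop-point-lower}, point values cost at least $c\eta^{-2}$, $c\eta^{-2}$ and $c\eta^{-1}$ in the three models. Letting $\vartheta$ decrease to $\theta$ gives the remaining entries.

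In Model Problem I, Proposition~\ref{prop-angle} shows that~\eqref{eq-admissible} holds for every large $\omega$, and that $\eps_\omega\ge c\,\omega^{-5/2}e^{-\pi\omega/(2\kappa)}$. Given $\eps$, choose $\omega$ so that the right side equals $\eps$. Then $\eta^{-1}\ge c\,\eps^{-\kappa}\log^{-5\kappa/2}(1/\eps)$, and the same two propositions apply. In all cases $\omega=\cO(\log(1/\eps))$, which gives the stated sizes of $d$, $b$ and $a$.
\end{proof}

\begin{corollary}\label{cor-threshold}
Consider $D_t^\alpha u=\mathcal I_t^\beta\Delta u$ in the query model of Section~\ref{sec-problem}.
\begin{enumerate}
\item[(a)] For averages, the QNN of Theorem~\ref{thm-qnn} has a smaller exponent than every classical algorithm if and only if $\alpha+\beta>3/2$. This is also exactly the range in which the best quantum speedup is more than quadratic. Its degree there is $1/(2-\alpha-\beta)$.
\item[(b)] For point values, sampled circuits have the classical exponent, and the best quantum speedup is quadratic, for all $\alpha$ and $\beta$.
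\end{enumerate}
\end{corollary}

\begin{proof}
For $\sigma=1$, the inequality $\kappa>2$ is equivalent to $\alpha+\beta>3/2$. Now compare the columns of Table~\ref{tab}.
\end{proof}

\begin{remark}
On instances of the sizes in Theorem~\ref{thm-main}, the QNN has $\log^{\cO(1)}(1/\eps)$ qubits and gates. The advantage in Corollary~\ref{cor-threshold}(a) therefore persists if every quantum gate is charged while classical computation remains free.
\end{remark}

\begin{remark}
A method that reads the data only at collocation points is a classical query algorithm, even if its trial function is a quantum circuit, because that circuit can be simulated without queries. The classical lower bounds thus apply to PINNs of any size and to both QPINNs of~\cite{GB}, counting all data values used in training and evaluation. The advantage comes from querying the data in superposition.
\end{remark}

\begin{remark}
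The window must be a black box for the separation to hold. If $g$ is known, then $u_0(X)\,(\Sol g(\cdot-x))(X)$, with $X$ uniform, is an unbiased one-query estimator of $v(x)$ with variance at most one. In that case $\cO(\eps^{-2})$ classical queries suffice, although computing $\Sol g$ may be expensive.
\end{remark}

\section{Conclusion}\label{sec-concl}

We have determined the dimension-free classical and quantum query exponents for linear fractional integro-PDEs with constant coefficients on the torus. They are governed by a single quantity, the angle in which the relaxation profile is bounded and analytic. For second-order spatial operators, memory of total order above $3/2$ gives a QNN with coherent data access a polynomial advantage for averages, and the degree of this advantage grows without bound as the equation approaches the wave equation. For point values, which are the usual target of physics-informed training, sampled circuits have no such advantage.

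These are worst-case results for rough black-box data in a dimension that grows slowly with the accuracy. They do not assert an advantage in fixed dimension, and the QNN is constructed explicitly, with no training. Natural next questions are the exponents for smooth data, for variable coefficients and for nonlinear terms, and whether a physics-informed loss in weak form can learn the circuit of Theorem~\ref{thm-qnn}.

\end{document}
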